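# Which Activation Functions Admit a Neural Network Approximate Identity?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many constructive proofs of universality attach a fixed number of neurons to each sample of the target function. Bui-Thanh unified such proofs through the neural network approximate identity (nAI) and gave sufficient conditions for it. We ask when a construction of this kind exists at all. We answer for all non-polynomial *tame* activations, a class containing ReLU, the standard sigmoids, GELU, SiLU, Mish and fractional powers. The answer depends on *kinks*, which are mismatches between the integer-power terms on the two sides of a point, possibly the point at infinity. First, an activation is an nAI if and only if it has a kink at infinity. Second, convergent one-hidden-layer operators with boundedly many neurons per sample exist if and only if the dimension is one and the activation has a kink somewhere. Third, at accuracy $\varepsilon$ their least Lebesgue constant has order $1$ in that case, $\log(1/\varepsilon)$ in dimension one without a kink, and $\varepsilon^{1-n}$ in dimension $n\ge2$. Fourth, a second hidden layer always restores order $1$. The main tool is that *limits of networks of bounded size cannot create kinks*, however large the weights.

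**Highlights**

- The nAI property is characterized by an explicit condition on the tails of the activation.
- Sharp Lebesgue constants are found in every dimension, for arbitrary nodes and weights.
- The activation $\max(x,0)^a$, $a>0$, admits convergent univariate operators of bounded size per sample exactly when $a$ is an integer.
- We determine which tame activations can imitate ReLU with a bounded number of neurons in one layer.

## 1. Introduction

Networks with one hidden layer are dense in the continuous functions on a cube for every continuous sigmoid [2], and indeed for every continuous non-polynomial activation [3]. *Can the approximating network be written down from samples of the target?* Cardaliaguet and Euvrard [4] did so by multiplying each sample by a bell-shaped function made of a few neurons. These *neural network operators* have since been studied for many activations; see, e.g., [5, 6]. Bui-Thanh [1] isolated their common mechanism: a finite combination of neurons is integrable, and its dilates form an approximate identity. He verified this for most activations in use.

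Related kernels appear in approximation on unbounded domains. Integrable activations with nonzero integral give density in $L^1(\mathbb R)$ [7], as do monotone sigmoids and several rectifiers [8]. ReLU networks with two hidden layers are dense in $L^p(\mathbb R^n)$ [8], with rates given in [9]. Uniform approximation on $\mathbb R^n$ is treated in [10].

Less is known about obstructions. Chui, Li and Mhaskar [11, 12] proved limits on localized approximation by one hidden layer in several variables. For radial basis functions, Jackson [13] found that the existence of an integrable finite combination with nonzero integral can depend on the parity of the dimension; see also [14]. That phenomenon is the closest precedent for our Theorem 1.

An obstruction for one fixed kernel does not, however, exclude kernels whose weights degenerate as the accuracy improves. Networks of fixed size do not form a closed set [15], and their limits can imitate other activations [16]. Gori, Scarselli and Tsoi [17] described such limits for logistic and arctangent networks. We need to control them for a general activation.

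This paper asks the converse of the question in [1]: *for which activations can any construction with a bounded number of neurons per sample succeed?* Our contributions are as follows.

i) We characterize the tame nAI activations (Theorem 1).

ii) We prove that networks of bounded size cannot create kinks in the limit (Theorem 2).

iii) We determine the optimal Lebesgue constant for every non-polynomial tame activation and every dimension (Theorem 3). The logarithmic case is an analogue of Faber's theorem on polynomial interpolation [18].

We know of no earlier necessary and sufficient condition for the existence of these operators, nor of sharp lower bounds for their norms.

Section 2 fixes notation. Section 3 defines the operators and relates them to quadrature. Section 4 introduces tame functions and kinks. Section 5 characterizes nAI and gives examples. Section 6 studies limits of networks, Section 7 derives the Lebesgue constants, and Section 8 concludes. The appendices contain the proofs for Section 4 and two kernel constructions.

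## 2. Notations

Let $I=[-1,1]$ and $Q=I^n$. We write $\mathcal C_c(Q)$ for the Banach space of continuous functions on $\mathbb R^n$ that vanish outside $Q$. The Euclidean norm is $|x|$, the Dirac mass at $0$ is $\delta$, and $x_+=\max(x,0)$. We set
$$\Delta_hg(x)=g(x+h/2)-g(x-h/2),\qquad \hat g(\zeta)=\int g(x)e^{-i\zeta\cdot x}\,dx .$$

For a continuous activation $\sigma$, let $\mathcal N_k$ be the set of functions
$$\sum_{i=1}^kc_i\,\sigma(w_i\cdot x+b_i)$$
with arbitrary real parameters. A *network* is a member of some $\mathcal N_k$. A *two-hidden-layer network* is a finite sum $\sum_ic_i\sigma(g_i+b_i)$ in which the $g_i$ are networks. Constants in $O(\cdot)$ and $\asymp$ may depend on $\sigma$, $n$ and $k$.

## 3. Approximate identities, operators and quadrature

**Definition 1.** The activation $\sigma$ is an *nAI* if some univariate network is integrable and has nonzero integral.

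The definition in [1] states only integrability. A nonzero integral is what allows the kernel to be normalized into an approximate identity, so we make it explicit.

**Definition 2.** An *operator with $k$ neurons per sample* is a finite sum
$$\mathcal Sf=\sum_jf(\xi_j)B_j,\qquad B_j\in\mathcal N_k,$$
with distinct nodes $\xi_j$ in the interior of $Q$. Its norm from $\mathcal C_c(Q)$ to $\mathcal C(Q)$ is the *Lebesgue constant*
$$\|\mathcal S\|=\max_{x\in Q}\sum_j|B_j(x)|.$$
It has *accuracy $\varepsilon$* if $\max_Q|\mathcal Sf-f|\le\varepsilon$ for all $1$-Lipschitz $f\in\mathcal C_c(Q)$. Let $\Lambda_k(\varepsilon)$ be the infimum of $\|\mathcal S\|$ over such operators. Define $\Lambda_k^{(2)}(\varepsilon)$ in the same way, using two-hidden-layer networks $B_j$ with at most $k$ neurons.

The Lebesgue constant is the worst amplification of errors in the samples. The number of nodes is unrestricted, and the $B_j$ need not be related to one another.

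**Lemma 1.** There are operators $\mathcal S_m$ with $k$ neurons per sample such that $\mathcal S_mf\to f$ uniformly on $Q$ for every $f\in\mathcal C_c(Q)$ if and only if $\Lambda_k(\varepsilon)$ stays bounded as $\varepsilon\to0$. The same holds for $\Lambda_k^{(2)}$.

*Proof.* A convergent sequence has bounded norms by the Banach–Steinhaus theorem. It then converges uniformly on the compact set of $1$-Lipschitz functions. The converse follows from the density of Lipschitz functions in $\mathcal C_c(Q)$. ∎

The next lemma is the quadrature step of [1], applied to a sum of kernels.

**Lemma 2.** Let $K$ be continuous and integrable, with
$$\int K=1,\qquad \int\min(|x|,2)\,|K(x)|\,dx<\varepsilon .$$
Suppose that $K$ is a uniform limit on $2Q$ of finite sums $\sum_lg_l$ with $g_l\in\mathcal N_k$ and $\sum_l\|g_l\|_{L^1(2Q)}\le A$. Then $\Lambda_k(\varepsilon)\le A$. The same holds with two hidden layers.

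*Proof.* A $1$-Lipschitz $f\in\mathcal C_c(Q)$ satisfies $|f|\le1$. Hence the supremum of $\max_Q|f*K-f|$ over such $f$ is less than $\varepsilon$. This remains true with a sufficiently close sum $\sum_lg_l$ in place of $K$.

Replace each $\int_Qf(y)g_l(x-y)\,dy$ by a Riemann sum, using disjoint sets of nodes for different $l$. As the mesh tends to zero, these sums converge uniformly in $f$ and $x\in Q$. Moreover, $\sum_j|B_j(x)|$ converges uniformly to $\sum_l\int_Q|g_l(x-y)|\,dy\le A$. ∎

## 4. Tame functions and their kinks

An o-minimal structure on the real field is a collection of subsets of the spaces $\mathbb R^d$, called *definable*. It contains the semialgebraic sets, is closed under Boolean operations, products and projections, and its subsets of $\mathbb R$ are finite unions of points and intervals. A function is definable if its graph is. Derivatives, and suprema or infima over definable sets, preserve definability. We use the following facts from [19].

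- **O1 (monotonicity).** A definable function of $t$ is $C^1$, monotone and of constant sign for large $t$.
- **O2 (uniform finiteness).** In a definable family of subsets of $\mathbb R$, the number of components is bounded.
- **O3 (choice).** A definable family of nonempty sets has a definable selection.

By Speissegger's theorem [20], every such structure can be enlarged to one in which primitives of continuous definable functions on intervals are definable. We fix a structure with this property. It contains $\log$, $\exp$, real powers, $\arctan$ and the error function.

Two consequences of O1 will be used often, with integrability understood near $t=\infty$. A definable function has a finite limit exactly when its derivative is integrable. Also, for definable $\mu$ and $\lambda$,
$$\mu\text{ integrable and }\lambda\text{ not integrable}\quad\Longrightarrow\quad\mu/\lambda\to0. \tag{1}$$

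**Definition 3.** A continuous definable function $Y:\mathbb R\to\mathbb R$ is *tame* if it has asymptotic expansions
$$Y(z\pm s)\sim\sum_as^aP^\pm_{z,a}(\log s)\quad(s\downarrow0),\qquad Y(\pm s)\sim\sum_as^aP^\pm_{\infty,a}(\log s)\quad(s\to\infty)$$
at every $z\in\mathbb R$ and at $\infty$. The exponents $a$ are real and the $P$'s are polynomials. This means that, for every $M$, finitely many terms give an error $O(s^M)$, respectively $O(s^{-M})$. A *tame distribution* is a distributional derivative $Y^{(N)}$ of a tame function.

The expansions are unique and need not converge. At a smooth point they are Taylor series. Tame functions are closed under linear combinations, invertible affine substitutions, multiplication by $x$ and taking primitives. The expansions of a primitive are obtained by termwise integration, up to constants.

**Definition 4.** Let $y=Y^{(N)}$ with $Y$ tame and $N\ge1$, and let $q\ge-1$ be an integer. Then $y$ has a *kink of order $q$* at $z\in\mathbb R\cup\{\infty\}$ if
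$$P^+_{z,q+N}\ne(-1)^{q+N}P^-_{z,q+N}.$$
Let $\mathcal K_q$ be the set of tame distributions with no kink of order at least $q$ at any point.

In other words, write the term of exponent $m=q+N$ as $(x-z)^mP(\log|x-z|)$, or as $x^mP(\log|x|)$ at infinity. There is a kink if $P$ differs on the two sides. The Dirac mass, the Heaviside function and ReLU have kinks of orders $-1$, $0$ and $1$, both at $0$ and at $\infty$.

For a tame function, kinks of order $q\ge0$ can be read from its own expansions. Its kinks at finite points have order at least $1$, by continuity. An integrable tame function has a kink at $\infty$ exactly when its integral is nonzero.

The following lemmas are proved in Appendix A.

**Lemma 3.** Definition 4 does not depend on the choice of $Y$ and $N$. The set $\mathcal K_q$ is a vector space containing the constants. It is closed under
$$y\mapsto y(w\cdot+b)\quad(w\ne0),\qquad y\mapsto y',\qquad y\mapsto xy'.$$
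The same is true if kinks are excluded only at $\infty$.

**Lemma 4.** Let the tame activation $\sigma$ have a kink of order $m$ at $z$.

i) If $z=\infty$, then $\sigma$ is an nAI.

ii) If $m\ge1$, then for some $k$ the function $\operatorname{sgn}(x)x^m$ is a locally uniform limit of members of $\mathcal N_k$.

**Lemma 5.** If $\sigma$ is tame and not a polynomial, then for every $M$ there is a nonzero univariate network $\psi$ with $\psi(x)=O(|x|^{-M})$ as $|x|\to\infty$.

## 5. The nAI activations are those with a kink at infinity

**Theorem 1.** For a tame activation $\sigma$, the following are equivalent: i) $\sigma$ is an nAI; ii) the integrable networks are dense in $L^1(\mathbb R)$; iii) $\sigma$ has a kink at $\infty$.

*Proof.* Lemma 4 gives iii)⇒i). If iii) fails, then by Lemma 3 no network has a kink at $\infty$. Every integrable network then has integral zero, so i) and ii) fail.

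Finally, let $g$ be a network with integral one and put $g_\theta=\theta^{-1}g(\cdot/\theta)$. For $f\in L^1$, the function $f*g_\theta$ lies in the closed span of the translates of $g_\theta$, and it tends to $f$ as $\theta\to0$. Thus i)⇒ii). ∎

The criterion can usually be checked by inspection.

| Activation | Kink | nAI |
|---|---|---|
| logistic, $\tanh$, $\arctan$ | order $0$ at $\infty$ | yes |
| ReLU, softplus, ELU, GELU, SiLU, Mish | order $1$ at $\infty$ | yes |
| $x_+^a$, integer $a\ge1$ | order $a$ at $0$ and $\infty$ | yes |
| $e^{-x^2}$, $(1+x^2)^{1/4}$ | order $-1$ at $\infty$ | yes |
| $xe^{-\lvert x\rvert}$ | order $2$ at $0$; none at $\infty$ | no |
| $x_+^a$, $\lvert x\rvert^a$, non-integer $a>0$ | none | no |
| $x^2\log\lvert x\rvert$, $x/(1+x^2)$, $(1-x^2)e^{-x^2/2}$ | none | no |

For $(1+x^2)^{1/4}$, note that its difference from $|x|^{1/2}$ is positive and integrable.

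**Remark 1.** The function $x/(1+x^2)$ has a bounded integrable derivative, so it satisfies conditions C1 and C2 of [1, Section 8]. Those conditions produce an integrable kernel, but they do not guarantee one that can be normalized.

## 6. Networks of bounded size cannot create kinks

Theorem 1 concerns one fixed kernel. We now let the weights vary, and use a weak notion of convergence on $I$. For a distribution $v$ on $(-1,1)$, put
$$|v|_N=\inf\Big\{\max_I|V|:\ V\in\mathcal C(I),\ V^{(N)}=v\Big\}.$$
Integration from $0$ and the Leibniz rule give
$$|v|_{N+1}\le|v|_N,\quad |v'|_{N+1}\le|v|_N,\quad |xv|_N\le(N+1)|v|_N,\quad |V^{(N)}|_{N+1}\le\|V\|_{L^1(I)}. \tag{2}$$
In this section, $v_t\to v$ means that $|v_t-v|_N\to0$ for some $N$. This is implied by convergence in $L^1(I)$ and implies convergence in distributions. It is preserved by differentiation and by multiplication by $x$.

**Theorem 2.** Let $\sigma\in\mathcal K_q$ be a tame activation and fix $k$. If a sequence in $\mathcal N_k$ converges to a tame distribution $u$, then $u$ has no kink of order at least $q$ in $(-1,1)$.

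The difficulty is that large terms may cancel beyond all orders of their expansions. We place the parameters on a curve and remove such terms by differentiating along it. This adapts the classical device of dividing by one term and differentiating, familiar from counting zeros of exponential sums. The remaining terms are expanded in the manner of distributional asymptotics [21].

Call a *family* a finite sum, defined for large $t$, of the form
$$F_t(x)=\sum_ic_i(t)\,y_i\big(w_i(t)x+b_i(t)\big),\qquad y_i\in\mathcal K_q,$$
with definable $c_i,w_i,b_i$ and $w_i\ne0$. The pair of functions $(w_i,b_i)$ is the *frame* of the $i$th term. Terms whose coefficient is eventually zero are discarded.

Applying $\partial_t$, $\partial_x$ or $x\partial_x$ to a term gives a definable combination of $y(s)$, $y'(s)$ and $sy'(s)$ at $s=wx+b$. By Lemma 3, these operations send families to families and introduce no new frames.

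**Lemma 6.** If a family $F_t$ converges and $\lambda(t)$ is definable and not integrable, then $\lambda^{-1}\partial_tF_t\to0$.

*Proof.* Take $N$ so large that $|F_t|_N$ is bounded for large $t$ and every $y_i$ has a tame $N$th primitive $Y_i$ of class $C^1$. Start from
$$\sum_ic_iw_i^{-N}Y_i(w_ix+b_i)$$
and subtract its interpolating polynomial in $x$ at $N$ fixed points of $I$. The resulting function $G$ is definable and $C^1$ on $[t_0,\infty)\times I$, and $\partial_x^NG=F_t$. It is bounded, because $\max_I|G(t,\cdot)|\le C_N|F_t|_N$.

By O2, the number of intervals of monotonicity of $G(\cdot,x)$ is bounded independently of $x$. Hence
$$\int_I\int_{t_0}^\infty|\partial_tG|\,dt\,dx<\infty .$$
By (2), the function $\mu(t)=|\partial_tF_t|_{N+1}$ is at most $\|\partial_tG(t,\cdot)\|_{L^1(I)}$, so it is integrable. It is also definable, being the uniform distance from a definable primitive of $\partial_tF_t$ to the polynomials of degree at most $N$. Now apply (1). ∎

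**Lemma 7.** Put $\alpha=\dot w/w$ and $\beta=\dot b/w$. Every frame is of one of three types.

i) *Convergent:* $(w,b)$ has a finite limit $(w_0,b_0)$ with $w_0\ne0$. Then $\alpha$ and $\beta$ are integrable.

ii) *Zooming:* $wx+b=z+w(x-\tau(t))$, with $z$ constant and $\tau$ convergent, where either $w\to0$, or $|w|\to\infty$ and $z=0$. Then $\alpha$ is not integrable and $\beta=O(|\alpha|)$.

iii) *Drifting:* $\beta$ is not integrable and $\alpha/\beta\to0$.

*Proof.* If $w$ has a finite nonzero limit, then $\alpha$ is integrable. The frame is convergent if $b$ is bounded, and otherwise it is drifting by (1).

In the remaining cases $\log|w|$ is unbounded, so $\alpha$ is not integrable. If $|\dot b/\dot w|\to\infty$, the frame is drifting. Otherwise $|\dot b|\le C|\dot w|$. Integration gives $b=O(|w|)$ when $|w|\to\infty$, and $b=z+O(|w|)$ for some $z$ when $w\to0$. Thus $\tau=(z-b)/w$ is bounded, hence convergent. Finally, $\beta=-\alpha\tau-\dot\tau=O(|\alpha|)$ by (1). ∎

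*Proof of Theorem 2.* For $N$ large, the condition $|g-u|_N\le1/t$ is definable in $t$ and the parameters of $g\in\mathcal N_k$. It can be satisfied for every $t\ge1$. By O3 there is therefore a family $F_t\to u$. A neuron whose weight is eventually zero is treated as a multiple of $1\in\mathcal K_q$ in the frame $(1,0)$.

Given a term $c\,y(wx+b)$, put $\gamma=\dot c/c$ and
$$X=\partial_t-(\alpha x+\beta)\partial_x-\gamma .$$
For every term in the same frame,
$$X\big[\tilde c\,\tilde y(wx+b)\big]=(\dot{\tilde c}-\gamma\tilde c)\,\tilde y(wx+b).$$
Thus $XF_t$ has fewer terms in this frame. It may have more terms in other frames, but it has no new frames. Lemma 6 and (2) show that
$$\gamma\text{ not integrable and }\alpha,\beta=o(|\gamma|)\quad\Longrightarrow\quad-\gamma^{-1}XF_t\text{ has the same limit as }F_t. \tag{3}$$
We now empty the frames one at a time, finishing each before starting the next.

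*Step 1: zooming frames.* Choose a term in a zooming frame. If $|\gamma/\alpha|\to\infty$, remove it by (3). Otherwise $|\gamma|\le A|\alpha|$ for some $A>0$, and integration gives
$$|c|\le C\max(|w|,|w|^{-1})^A .$$
Write $y=Y^{(N)}$ and choose a finite part $H$ of an expansion of $Y$ as follows.

- If $|w|\to\infty$, take $N>A+1$. Let $H$ consist of the terms at $\infty$ with positive exponent, each used on its own half-line. Then $Y(s)-H(s)=O(1+|s|)$.
- If $w\to0$, truncate the expansions at $z$ at the same exponent on both sides, so that $Y(z+s)-H(s)=O(|s|^{A+N+1})$ as $s\to0$.

In both cases
$$cw^{-N}\big[Y(z+w(x-\tau))-H(w(x-\tau))\big]\longrightarrow0$$
uniformly on $I$. We may therefore replace the term by $c\,h(w(x-\tau))$, where $h=H^{(N)}$, without changing the limit.

The function $H$ is continuous, is analytic away from $0$, and equals its own expansion at $0$ and at $\infty$. Its terms come from $Y$, so $h\in\mathcal K_q$. The dilates of $H$ span a finite-dimensional space. Choose a basis of this space among the dilates. The coordinates of $H(w\,\cdot)$ are definable in $w$, since finitely many point values determine them. Consequently
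$$c\,h(w(x-\tau))=\sum_l\tilde c_l(t)\,h_l(x-\tau(t)),\qquad h_l\in\mathcal K_q,$$
with definable $\tilde c_l$. These terms have the convergent frame $(1,-\tau)$.

Either operation shortens the current frame and creates no zooming frame. After finitely many operations no zooming frame remains, and the limit is still $u$.

*Step 2: convergent frames.* Choose a term in a convergent frame. If $|c|\to\infty$, then $\gamma$ is not integrable, and we remove the term by (1) and (3). Otherwise the term converges to some $c_0y(w_0x+b_0)\in\mathcal K_q$. We delete it and subtract this distribution from the limit.

After finitely many operations only drifting frames remain. The limit is now $u-v$ for some $v\in\mathcal K_q$.

*Step 3: drifting frames.* Choose a remaining term, and let $\lambda$ be whichever of $\beta,\gamma$ is eventually larger in modulus. Then $\lambda$ is not integrable, $\alpha/\lambda\to0$, and
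$$(\beta/\lambda,\gamma/\lambda)\to(\beta_0,\gamma_0)\ne(0,0).$$
If the current family tends to $\tilde u$, Lemma 6 gives
$$-\lambda^{-1}XF_t\to(\beta_0\partial_x+\gamma_0)\tilde u.$$
Repeat until the family is empty. We obtain a nonzero polynomial $P$ such that $P(\partial_x)(u-v)=0$ on $(-1,1)$.

Hence $u-v$ is an exponential polynomial there, and in particular has no kinks in $(-1,1)$. Since $v\in\mathcal K_q$, the theorem follows. ∎

**Corollary 1.** If the tame activation $\sigma$ has no kink, then for every $k$ there is $C_k$ such that
$$\Big|\int_{|x-\xi|\le\rho}g(x)\,dx\Big|\le\frac{C_k}{\rho}\int_{|x-\xi|\le\rho}|x-\xi|\,|g(x)|\,dx \tag{4}$$
for all univariate $g\in\mathcal N_k$, all $\xi\in\mathbb R$ and all $\rho>0$.

*Proof.* By affine invariance, take $\xi=0$ and $\rho=1$. If no constant works, there are $g_m\in\mathcal N_k$ with $\int_Ig_m=1$ and $\int_I|x||g_m|\to0$. The function
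$$V_m(x)=\int_I\big[(x-s)_+-x_+\big]g_m(s)\,ds$$
satisfies $V_m''=g_m-\delta$ on $(-1,1)$ and $|V_m|\le\int_I|s||g_m|$. Thus $g_m\to\delta$, contradicting Theorem 2 with $q=-1$. ∎

**Corollary 2.** Let $\sigma$ be tame and let $q\ge1$ be an integer. Then $x_+^q$ is a limit of networks of bounded size, uniformly on $I$ or in $L^1(I)$, if and only if $\sigma$ has a kink of order at least $q$.

*Proof.* Necessity is Theorem 2. Given a kink of order $m\ge q$, Lemma 4 yields $\operatorname{sgn}(x)x^m$ as a locally uniform limit of bounded size. Difference quotients of order $m-q$ then yield $\operatorname{sgn}(x)x^q$. On $I$, translates of this function by more than $1$ span the polynomials of degree at most $q$. Finally, $2x_+^q=x^q+\operatorname{sgn}(x)x^q$. ∎

## 7. Universality with sharp Lebesgue constants

**Theorem 3.** Let $\sigma$ be tame and not a polynomial. There is $k_0=k_0(\sigma,n)$ such that, for every fixed $k\ge k_0$, as $\varepsilon\to0$,
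$$\Lambda_k(\varepsilon)\asymp\begin{cases}1,&n=1\text{ and }\sigma\text{ has a kink},\\ \log(1/\varepsilon),&n=1\text{ and }\sigma\text{ has no kink},\\ \varepsilon^{1-n},&n\ge2,\end{cases}\qquad\qquad\Lambda_k^{(2)}(\varepsilon)\asymp1 .$$
The lower bounds hold for every $k$.

In particular, one-hidden-layer operators with boundedly many neurons per sample can converge for all $f\in\mathcal C_c(Q)$ if and only if $n=1$ and $\sigma$ has a kink. With two hidden layers they always can.

*Proof.* The last two statements follow from the estimates and Lemma 1.

*Lower bounds.* Let $\mathcal S$ have accuracy $\varepsilon$. Put $\phi(x)=(1-|x|)_+$ and $2c_0=\int\phi(2x)\,dx$. Testing on $\phi$ gives $\|\mathcal S\|\ge1-\varepsilon$, which settles the bounds of order $1$.

For $x\in Q$ and $\rho\le1/4$, the function $y\mapsto\phi(2y)\phi((y-x)/\rho)$ lies in $\mathcal C_c(Q)$ and is $2/\rho$-Lipschitz. Apply $\mathcal S$ to it, evaluate at $x$, and integrate over $x\in Q$. This gives
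$$\sum_j\phi(2\xi_j)\int B_j(x)\,\phi\Big(\frac{x-\xi_j}{\rho}\Big)dx\ \ge\ 2c_0-\frac{2^{n+1}\varepsilon}{\rho}\ \ge\ c_0 \tag{5}$$
for $A\varepsilon\le\rho\le1/4$, where $A=2^{n+1}/c_0$. Only nodes with $|\xi_j|\le1/2$ contribute, so the supports of the integrands lie in $Q$.

Suppose that $n=1$ and $\sigma$ has no kink. Since $\phi(s)=1-|s|$ on $I$, inequalities (4) and (5) imply
$$c_0\le\frac{C_k+1}{\rho}\sum_j\int_{I\cap\{|x-\xi_j|\le\rho\}}|x-\xi_j|\,|B_j(x)|\,dx .$$
Integrate against $d\rho/\rho$ and use $d\int_d^\infty\rho^{-2}\,d\rho=1$ with $d=|x-\xi_j|$. We obtain
$$c_0\log\frac1{4A\varepsilon}\le(C_k+1)\sum_j\int_I|B_j|\le2(C_k+1)\|\mathcal S\|.$$

Now let $n\ge2$. We use the standard fact that differences annihilate ridge functions [22]. If $g\in\mathcal N_k$ has weights $w_i$ and $h_i\perp w_i$, then
$$\sum_{J\subseteq\{1,\dots,k\}}(-1)^{|J|}\,g\Big(x+\sum_{i\in J}h_i\Big)=0. \tag{6}$$
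Let $|\xi|\le1/2$ and $\rho\le1/4$. Choose $x$ uniformly in the ball $|x-\xi|\le\rho$. Independently, choose each $h_i$ uniformly in a centered $(n-1)$-dimensional disc of radius $1/(4k)$ orthogonal to $w_i$. All points in (6) then lie in $Q$.

A hyperplane meets the ball in area $O(\rho^{n-1})$, so $x+h_i$ has density $O(1/\rho)$. The same bound holds after adding further independent $h_j$. Solving (6) for $g(x)$ and taking expectations gives
$$\int_{|x-\xi|\le\rho}|g|\le C\rho^{n-1}\int_Q|g|.$$
Insert this in (5) with $\rho=A\varepsilon$. The result is $c_0\le C'\varepsilon^{n-1}\|\mathcal S\|$.

*Upper bounds.* Let $n=1$. If $\sigma$ has a kink at $\infty$, apply Lemma 2 to narrow dilates of the normalized network from Theorem 1. If it has a kink at a finite point, its order $m$ is at least $1$. By Lemma 4, the B-spline
$$K=\frac{1}{2\,m!\,\theta^{m+1}}\Delta_\theta^{m+1}\big[\operatorname{sgn}(x)x^m\big]$$
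is a uniform limit on $2I$ of networks whose size is independent of $\theta$. It is nonnegative, has integral one, and is supported in $|x|\le(m+1)\theta/2$. Lemma 2 gives $\Lambda_k(\varepsilon)\le2$.

The remaining upper bounds are Propositions 1 and 2 in Appendix B. ∎

**Remark 2.** The nAI property is sufficient but not necessary for convergent univariate operators, as $xe^{-|x|}$ shows. On the other hand, $x_+^{3/2}$ is universal by [3] and admits no such operators.

**Remark 3.** The multivariate kernels in [1] are $n$-fold compositions, and hence deep networks. Theorem 3 shows that they cannot be replaced by one-hidden-layer kernels of bounded size. This part of the proof applies to every continuous activation.

## 8. Conclusions

For non-polynomial tame activations, kinks determine the scope of constructions that spend a bounded number of neurons on each sample. A kink at infinity is equivalent to the nAI property. A kink anywhere is equivalent to the existence of convergent univariate operators. In all other one-hidden-layer cases the Lebesgue constant diverges at the rate given in Theorem 3, and a second hidden layer removes the divergence.

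Our class excludes periodic and exponentially growing activations. The constant $C_k$ in (4) is not explicit, so the best trade-off when $k$ grows with $1/\varepsilon$ remains open.

## Appendix A. Proofs of results in Section 4

*Proof of Lemma 3.* Adding a polynomial to $Y$ changes both sides of each expansion equally. For an integer $m\ge0$, integration sends $x^mP(\log|x|)$ to $x^{m+1}\tilde P(\log|x|)$, where $(m+1)\tilde P+\tilde P'=P$. This is the same linear bijection on both sides. Constants of integration affect only the exponent $0$. Any two representations of $y$ differ by a polynomial after sufficiently many integrations, so the definition is consistent. Linearity follows, and constants have no kinks.

Dilations and reflections transform both sides by the same rule. Translations move finite kinks. At infinity, we expand
$$(x+b)^mP\big(\log|x|+\log(1+b/x)\big)$$
by the same formula on both sides, obtaining only integer exponents at most $m$. Non-integer exponents produce only non-integer exponents. This proves affine invariance.

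A kink of order $r$ of $y'$ is a kink of order $r+1$ of $y$. Finally,
$$xy'=(xY)^{(N+1)}-(N+1)y.$$
The term of exponent $m$ of $xY$ involves only the terms of exponents $m$ and $m-1$ of $Y$. For $y\in\mathcal K_q$ these match whenever $m\ge q+N+1$. All the arguments treat $\infty$ separately from finite points. ∎

*Proof of Lemma 4.* Let $Y'=\sigma$ and $a=m+1$. Put
$$U(x)=Y(z+x)-(-1)^aY(z-x),$$
replacing $z$ by $0$ if $z=\infty$. Then $U$ has the parity of $\operatorname{sgn}(x)x^a$. Its term of exponent $a$ is nonzero, at $0$ or at $\infty$ respectively.

Let $DU(x)=U(2x)$. Applied to $s^eP(\log s)$, the operator $D-2^{e'}$ preserves the degree of $P$ if $e\ne e'$. If $e=e'$, it lowers the degree by exactly one and annihilates constant $P$. A suitable polynomial in $D$ therefore turns $U$ into a function $V$ whose term of exponent $a$ is $\operatorname{sgn}(x)x^a$. We can also remove the finitely many other exponents that are at most $a$ if $z$ is finite, or at least $0$ if $z=\infty$.

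The derivative $V'$ is a network, and its expansions integrate to those of $V$. If $z$ is finite, then
$$V'(x)=a\operatorname{sgn}(x)x^m+o(|x|^m)\qquad(x\to0).$$
If $z=\infty$, then for some $\eta>0$, as $|x|\to\infty$,
$$V(x)=\operatorname{sgn}(x)x^a+o(1),\qquad V'(x)=a\operatorname{sgn}(x)x^m+O(|x|^{-1-\eta}).$$

In the second case $\Delta_1^aV'$ is integrable. Its primitive $\Delta_1^aV$ tends to $\pm a!$ at $\pm\infty$, which proves i). For ii), take the limit of $a^{-1}\lambda^{-m}V'(\lambda x)$ as $\lambda\downarrow0$ or $\lambda\to\infty$, respectively. ∎

*Proof of Lemma 5.* Expand $\sigma$ at infinity with remainder $O(|x|^{-M})$. For $r$ large, the $r$th differences of the finitely many terms are also $O(|x|^{-M})$. Take $\psi=\Delta_1^r\sigma$.

A continuous definable function whose difference is a polynomial is itself a polynomial. Indeed, after subtracting a polynomial it is periodic, and hence constant by O1. By induction, $\psi=0$ would force $\sigma$ to be a polynomial. ∎

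## Appendix B. Kernels attaining the bounds in Section 7

Let $\sigma$ be tame and not a polynomial, and let $\psi$ be given by Lemma 5 with $M=n+3$. The first construction is a truncated ridgelet formula [23, 24].

**Proposition 1.** For $k$ large, $\Lambda_k(\varepsilon)=O(\log(1/\varepsilon))$ if $n=1$, and $\Lambda_k(\varepsilon)=O(\varepsilon^{1-n})$ if $n\ge2$.

*Proof.* Choose a nonzero, nonnegative, even $\chi\in C_c^\infty(\mathbb R\setminus\{0\})$ supported where $\hat\psi\ne0$. Since $\hat\psi\in C^2$, the formula $\hat\eta=\chi/\hat\psi$ defines a real continuous integrable function $\eta$. Put
$$K_\theta(x)=\int_\theta^\infty\int_{S^{n-1}}\int_{\mathbb R}\psi\Big(\frac{\omega\cdot x}{a}-b\Big)\eta(b)\,db\,d\omega\,\frac{da}{a^{n+1}}, \tag{7}$$
with counting measure on $S^0$. Fourier inversion and polar coordinates give
$$K_\theta(x)=\frac1\pi\int_{\mathbb R^n}\Phi(\theta|\zeta|)e^{i\zeta\cdot x}\,d\zeta,\qquad\Phi(r)=\int_r^\infty\chi(s)s^{-n}\,ds.$$
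The function $\Phi(|\zeta|)$ is smooth, compactly supported, and equal to a positive constant near $0$. Thus $K_\theta=\theta^{-n}K_1(\cdot/\theta)$, where $K_1$ is a Schwartz function with positive integral. Scale $\chi$ so that this integral is one. The moment condition of Lemma 2 then holds for $\theta=c\varepsilon$ with $c$ small.

The parameter measure in (7) is finite, and $\psi$ is bounded and continuous. Truncated Riemann sums therefore converge uniformly on $2Q$. Each function $\psi(\omega\cdot x/a-b)$ is a network of fixed size, with $L^1(2Q)$ norm at most $C\min(a,1)$. Lemma 2 gives
$$\Lambda_k(\varepsilon)\le C\int_{c\varepsilon}^\infty\min(a,1)\,a^{-n-1}\,da,$$
which has the stated order. ∎

The second construction uses the idea from [1] of feeding a network into the step size of a finite difference. Here all coordinates enter in parallel.

**Proposition 2.** Some two-hidden-layer network on $\mathbb R^n$ is integrable and has nonzero integral. Hence $\Lambda_k^{(2)}(\varepsilon)=O(1)$ for $k$ large.

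*Proof.* Put
$$F(b,x)=\big(\Delta^2_{\psi(x_1)}\cdots\Delta^2_{\psi(x_n)}\psi\big)(b).$$
For fixed $b$, this is a two-hidden-layer network in $x$. Being bounded and definable, $\psi$ has bounded variation, so $\|\Delta_h\psi\|_1\le C|h|$. Therefore
$$\int|F(b,x)|\,db\le C\min_i|\psi(x_i)|\le C'(1+|x|)^{-n-3},$$
and $F\in L^1(\mathbb R^{1+n})$. The Fourier transform of $b\mapsto\int F(b,x)\,dx$ is
$$(-4)^n\,\hat\psi(\zeta)\Big(\int_{\mathbb R}\sin^2\frac{\zeta\psi(s)}2\,ds\Big)^n .$$
Since $\psi$ is continuous and nonconstant, this is nonzero whenever $\zeta\ne0$ and $\hat\psi(\zeta)\ne0$. By Fubini's theorem, $F(b,\cdot)$ is integrable with nonzero integral for some $b$. Normalize it and apply Lemma 2 to its dilates. ∎

## References

1. T. Bui-Thanh, A unified and constructive framework for the universality of neural networks, arXiv:2112.14877.
2. G. Cybenko, Approximation by superpositions of a sigmoidal function, *Math. Control Signals Systems* 2 (1989).
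3. M. Leshno, V. Ya. Lin, A. Pinkus, S. Schocken, Multilayer feedforward networks with a nonpolynomial activation function can approximate any function, *Neural Networks* 6 (1993).
4. P. Cardaliaguet, G. Euvrard, Approximation of a function and its derivative with a neural network, *Neural Networks* 5 (1992).
5. G. A. Anastassiou, Rate of convergence of some neural network operators to the unit-univariate case, *J. Math. Anal. Appl.* 212 (1997).
6. D. Costarelli, R. Spigler, Approximation results for neural network operators activated by sigmoidal functions, *Neural Networks* 44 (2013).
7. M. Stinchcombe, H. White, Universal approximation using feedforward networks with non-sigmoid hidden layer activation functions, *Proc. IJCNN* (1989).
8. M.-X. Wang, Y. Qu, Approximation capabilities of neural networks on unbounded domains, arXiv:1910.09293.
9. H. D. Nguyen, J. Westerhout, T. Nguyen, X. Guo, Whole-space approximation and regression with ReLU networks, arXiv:2612.13351.
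10. T. D. H. van Nuland, Noncompact uniform universal approximation, *Neural Networks* 173 (2024).
11. C. K. Chui, X. Li, H. N. Mhaskar, Neural networks for localized approximation, *Math. Comp.* 63 (1994).
12. C. K. Chui, X. Li, H. N. Mhaskar, Limitations of the approximation capabilities of neural networks with one hidden layer, *Adv. Comput. Math.* 5 (1996).
13. I. R. H. Jackson, Convergence properties of radial basis functions, *Constr. Approx.* 4 (1988).
14. M. D. Buhmann, *Radial Basis Functions*, Cambridge University Press, 2003.
15. P. Petersen, M. Raslan, F. Voigtlaender, Topological properties of the set of functions generated by neural networks of fixed size, *Found. Comput. Math.* 21 (2021).
16. S. Zhang, J. Lu, H. Zhao, Deep network approximation: beyond ReLU to diverse activation functions, *J. Mach. Learn. Res.* 25 (2024).
17. M. Gori, F. Scarselli, A. C. Tsoi, On the closure of the set of functions that can be realized by a given multilayer perceptron, *IEEE Trans. Neural Networks* 9 (1998).
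18. G. Faber, Über die interpolatorische Darstellung stetiger Funktionen, *Jahresber. Deutsch. Math.-Verein.* 23 (1914).
19. L. van den Dries, *Tame Topology and O-minimal Structures*, Cambridge University Press, 1998.
20. P. Speissegger, The Pfaffian closure of an o-minimal structure, *J. Reine Angew. Math.* 508 (1999).
21. R. Estrada, R. P. Kanwal, *A Distributional Approach to Asymptotics*, Birkhäuser, 2002.
22. A. Pinkus, *Ridge Functions*, Cambridge University Press, 2015.
23. N. Murata, An integral representation of functions using three-layered networks and their approximation bounds, *Neural Networks* 9 (1996).
24. E. J. Candès, Harmonic analysis of neural networks, *Appl. Comput. Harmon. Anal.* 6 (1999).
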